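\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The exact rate of sieve maximum likelihood\\ in quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove matching upper and lower bounds for the Hellinger risk of the maximum likelihood estimator in ideal quantum homodyne tomography, in terms of the state, the sample size $n$ and the photon number cut-off $N$. For every state with an exponentially decaying photon distribution, the squared risk has exact order $n^{-1}\sqrt{N\log(en^2/N)}$ throughout the range $C\log^5n\le N\le n^2$. For states with polynomial tails we find the minimax exponent and all the cut-off exponents at which maximum likelihood attains it.
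\end{abstract}

\section{Introduction}

A physicist who reconstructs a state of light from homodyne data by maximum likelihood \cite{Banaszek,Lvovsky} has one arbitrary choice to make. The state is an infinite matrix $\rho$, and it has to be cut off at some photon number $N$ before the likelihood of the $n$ observations can be maximized. If $N$ is too small, part of the state is lost. The price of taking $N$ too large is less clear. A count of parameters suggests a squared error of order $N^2/n$. We shall see that the true price is much lower, and that it can be computed state by state.

The statistical study of this sieve estimator was begun by Gill and Gu\c{t}\u{a} \cite{GG}. They proved almost sure consistency, in Hellinger distance and in trace norm, when $N$ grows at least like a power of $n$ and $N=o((n/\log n)^{1/2})$. They assumed that the log-likelihood ratio between the true density and its best approximation in the sieve has a polynomially decaying second moment, and they asked for rates of convergence. The journal version \cite{AGG} also treats consistency, and Kahn \cite{Kahn} obtained an oracle inequality for a penalized version of the estimator. These works control the stochastic error by the entropy of the sieve, which leads to the term $N^2/n$, up to a logarithm. Rates are known for kernel and pattern function estimators \cite{BGA,ABM,AMP} and for Bayesian estimators of pure states \cite{NB}, and convergence is known for estimators regularized by relative entropy \cite{OH}. Scholten and Blume-Kohout \cite{SBK} observed, in fixed dimension, that positivity makes parameter counting unreliable. We know of no published result giving the order of the risk of the sieve estimator when $N$ grows.

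Let $p_\rho$ be the density of one observation and $h$ the Hellinger distance between the fitted and the true distribution. Our main result, Theorem \ref{th.main}, identifies the cost of the cut-off $N$ as
\begin{equation}\label{eq.intro}
\int\min\Big(p_\rho,\frac{\sqrt N}{n}\Big).
\end{equation}
The theorem is non-asymptotic and its constants are absolute. Its upper bound needs no hypothesis on the state, and contains the consistency theorem of \cite{GG}. There are three principal consequences.

First, for every state of finite mean photon number, $\E h^2$ lies between two absolute multiples of (\ref{eq.intro}) for all large $n$ and all $N\ge Cn$.

Secondly, suppose that the photon distribution decays exponentially, as it does for number, coherent, squeezed, thermal and cat states. Then
\[
\E h^2\asymp\frac1n\sqrt{N\log\frac{en^2}{N}}\qquad\text{for}\quad C\log^5n\le N\le n^2 .
\]
The squared trace norm error is at most $\sqrt N/n$ up to logarithms, and this order cannot be improved either.

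Thirdly, over the states whose probability of more than $M$ photons is $O(M^{-s})$, the maximal risk for $N\le n^2$ is
\[
N^{-s}+n^{-\gamma}+\Big(\frac N{n^2}\Big)^{s/(2s+1)},\qquad
\gamma=\min\Big(\frac s{s+1},\frac{s+1}{s+3}\Big).
\]
This holds up to constants if $s<1$, and up to a factor $\log n$ otherwise. No estimator has a rate better than $n^{-\gamma}$. The exponent $\gamma$ always exceeds the exponent $s/(s+2)$ obtained by balancing $N^{-s}$ against $N^2/n$. For states of bounded energy the improvement is from $1/3$ to $1/2$.

For the upper bound we write the square root of the density of a mixed state as a Gaussian average over vectors. This device is familiar from the little Grothendieck theorem \cite{Pisier}, and here it replaces a supremum over matrices by a supremum over vectors. We combine it with the bounded likelihood ratios used for convex models \cite{Geer} and with a case of the Strichartz inequality of Frank, Lewin, Lieb and Seiringer \cite{FLLS}. The lower bound rests on a deterministic inequality: each new observation raises the fitted density at its own position by an amount of order $\sqrt N/n$. The usual leave-one-out identity \cite{BE} turns this into a gap between the fit to the sample and the fit to the population. We then show that only spurious mass at high photon numbers can produce such a gap.

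Section 2 fixes the notation and Section 3 contains the analytic facts about the homodyne measurement. The main theorem is proved in Section 4. Section 5 derives the rates and ends with some remarks on what is left open. The detectors are ideal throughout.

\section{Quantum states and measurements}

A state is a positive operator of trace one on $\cH=L^2(\R)$. We write $\|\cdot\|_q$ for the Schatten norms of operators and $\|\cdot\|_{L^q}$ for the norms of functions. Inner products are linear on the right. Let $\psi_0,\psi_1,\dots$ be the Hermite functions and $\mathbf N\psi_k=k\psi_k$ the number operator. Let $\Pi_N$ be the projection onto $\cH_N=\operatorname{span}(\psi_0,\dots,\psi_N)$. The sieve $\cQ_N$ is the set of states supported on $\cH_N$. The photon number tail of a state $\tau$ is
\[
t_\tau(y)=\sum_{k>y}\tau_{k,k}.
\]

A homodyne measurement draws a phase $\Phi$ uniformly from $[0,\pi]$ and measures the quadrature $\mathbf X_\Phi$, where
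$\mathbf X_\phi=\cos\phi\,\mathbf Q+\sin\phi\,\mathbf P=e^{i\phi\mathbf N}\mathbf Qe^{-i\phi\mathbf N}$.
The result $Z=(X,\Phi)$ has distribution $P_\tau$, with density
\begin{equation}\label{eq.density}
p_\tau(x,\phi)=\sum_{j,k}\tau_{j,k}\psi_j(x)\psi_k(x)e^{-i(j-k)\phi}
\end{equation}
with respect to $d\mu=dx\,d\phi/\pi$. The map $\tau\mapsto p_\tau$ extends linearly to trace class operators. On the sieve it has the form
\[
p_\tau(z)=\langle v(z),\tau v(z)\rangle,\qquad v(x,\phi)=\sum_{k\le N}e^{ik\phi}\psi_k(x)\,\psi_k\in\cH_N,\qquad \int vv^*\,d\mu=\Pi_N .
\]
In particular $\sqrt{p_\tau}=\|S^*v\|$ if $\tau=SS^*$.

The Hellinger distance is $h(P_1,P_2)=\|\sqrt{p_1}-\sqrt{p_2}\|_{L^2(\mu)}$. For every measurable set $E$,
\begin{equation}\label{eq.sets}
|P_1(E)^{1/2}-P_2(E)^{1/2}|\le h(P_1,P_2).
\end{equation}
For Hilbert--Schmidt operators $S,S'$ the triangle inequality gives
$(\sqrt{p_{SS^*}}-\sqrt{p_{S'S'^*}})^2\le p_{(S-S')(S-S')^*}$, and the right side has integral $\|S-S'\|_2^2$. Taking $S=\sqrt\rho$ and $S'=\Pi_NS/\|\Pi_NS\|_2$ we get
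\begin{equation}\label{eq.bias}
\min_{\sigma\in\cQ_N}h^2(P_\sigma,P_\rho)\le2t_\rho(N).
\end{equation}
This is trivially true also when $\Pi_NS=0$.

From now on $\rho$ is the true state, $p=p_\rho$ and $P=P_\rho$. The observations $Z_1,Z_2,\dots$ are independent with distribution $P$. The empirical distribution of the first $n$ is $P_n$, and $PF=\int F\,dP$. We assume $n\ge2$ and $N\ge1$. The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Quantum homodyne tomography}

We begin with some classical properties of the Hermite functions. Put $K_N(x)=\sum_{k\le N}\psi_k(x)^2=\|v(x,\phi)\|^2$.

\begin{lemma}\label{lem.hermite}
We have $K_N\le\sqrt{N+1}$ everywhere, and $K_N(x)\ge\sqrt N/16$ for $|x|\le\sqrt N/4$. For every state $\tau$ and every $R>0$,
\begin{equation}\label{eq.tails}
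\tfrac12t_\tau(16R^2)\le P_\tau(|X|>R)\le t_\tau(R^2/6)+Ce^{-R^2/6}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_k=\psi_k'^2+(2k+1-x^2)\psi_k^2$. The ladder relations give $G_0=\psi_0^2$ and $G_k-G_{k-1}=\psi_k^2+\psi_{k-1}^2$, so $G_N/2\le K_N\le G_N$. The Hermite equation gives $G_k'=-2x\psi_k^2$, whence
\[
G_k(x)=\int_{|y|>|x|}|y|\psi_k(y)^2\,dy\le\sqrt{k+1}.
\]
Therefore $\psi_k(x)^2\le(k+1)^{-1/2}$ for $x^2\le k$, and $\psi_k^2$ has mass at least $1/2$ on $\{|x|>\sqrt k/4\}$. Inserting this in the integral gives $G_N(x)\ge\sqrt N/8$ for $|x|\le\sqrt N/4$.

When (\ref{eq.density}) is integrated over $\{|x|>R\}$, the off-diagonal terms vanish, by parity if $j-k$ is odd and by the integration over $\phi$ if it is even. Thus $P_\tau(|X|>R)=\sum_k\tau_{k,k}\int_{|x|>R}\psi_k^2$, and the first inequality in (\ref{eq.tails}) follows. Mehler's formula gives $\sum_k2^{-k}\psi_k(x)^2\le e^{-x^2/3}$. Using this for $k\le R^2/6$ proves the second.
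\end{proof}

The next lemma limits the number of orthogonal states whose data can concentrate on a given set. It is a case of the Strichartz inequality for orthonormal functions \cite{FLLS}, and the proof follows the method of that paper.

\begin{lemma}\label{lem.dimension}
For every measurable $E\subset\R\times[0,\pi]$, the matrix $A_E=\int_Evv^*\,d\mu$ has at most $C\mu(E)^2$ eigenvalues greater than $1/2$.
\end{lemma}

\begin{proof}
By approximation we may assume $E$ bounded. Let $E_\phi$ be its section at the phase $\phi$, let $w(\phi)$ be the length of that section, and put $J_\phi=1_{E_\phi}(\mathbf X_\phi)$. Then $A_E$ is the compression to $\cH_N$ of $A=\int_0^\pi J_\phi\,d\phi/\pi$. It suffices to prove $\Tr A^3\le C\mu(E)^2$.

By Mehler's formula the kernel of $e^{-i\phi\mathbf N}$ has constant modulus $(2\pi|\sin\phi|)^{-1/2}$. Since $J_\phi J_{\phi'}$ is a contraction, $b(\phi,\phi')=\|J_\phi J_{\phi'}\|_3$ satisfies
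\[
b(\phi,\phi')^3\le\|J_\phi J_{\phi'}\|_2^2=\frac{w(\phi)w(\phi')}{2\pi|\sin(\phi-\phi')|}.
\]
This formula also shows that $\|J_{\phi_1}J_{\phi_2}J_{\phi_3}\|_1\le\|J_{\phi_1}J_{\phi_2}\|_2\|J_{\phi_2}J_{\phi_3}\|_2$ is integrable, so $\Tr A^3$ can be computed under the integral sign. As the $J_\phi$ are projections, H\"older's inequality for Schatten norms and the Cauchy--Schwarz inequality give
\[
\Tr A^3\le\iiint b(\phi_1,\phi_2)b(\phi_2,\phi_3)b(\phi_3,\phi_1)\le\Big(\iint b^2\Big)^{3/2}.
\]
The Hardy--Littlewood--Sobolev inequality on the circle states that
$\iint f(\phi)f(\phi')|\sin(\phi-\phi')|^{-2/3}\le C\|f\|_{L^{3/2}}^2$. With $f=w^{2/3}$ it gives $\iint b^2\le C\mu(E)^{4/3}$.
\end{proof}

\begin{definition}
For $\lambda>0$ let
\[
\Omega(\lambda)=\int\min(p,\lambda)\,d\mu=\lambda\,\mu\{p\ge\lambda\}+P\{p<\lambda\}.
\]
\end{definition}

The function $\Omega$ is nondecreasing and concave, and tends to $0$ as $\lambda\to0$. For every $R>0$,
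\begin{equation}\label{eq.omega.upper}
\Omega(\lambda)\le2R\lambda+P(|X|>R).
\end{equation}
A bound in the other direction comes from the uncertainty principle.

\begin{lemma}\label{lem.uncertainty}
For every state and $0<\lambda\le1$ we have $\Omega(\lambda)\ge c\lambda\sqrt{\log(e/\lambda)}$.
\end{lemma}

\begin{proof}
Nazarov \cite{Nazarov} proved that
$\int|f|^2\le Ce^{C|A||B|}(\int_{A^c}|f|^2+\int_{B^c}|\hat f|^2)$
for $f\in L^2(\R)$ and sets $A,B$ of finite measure. Fix $\phi\le\pi/2$ and let $A,B$ be the sections of $\{p\ge\lambda\}$ at $\phi$ and $\phi+\pi/2$. The Fourier transform is $e^{-i\pi\mathbf N/2}$. We apply the inequality to $e^{-i\phi\mathbf N}\xi$ for each eigenvector $\xi$ of $\rho$, and sum with the eigenvalues as weights. With $y=|A|+|B|$ this gives
\[
\int\big[\min(p(x,\phi),\lambda)+\min(p(x,\phi+\tfrac\pi2),\lambda)\big]dx\ge\lambda y+C^{-1}e^{-Cy^2}.
\]
If $Cy^2\ge\frac12\log(e/\lambda)$ the first term is large enough. Otherwise the second is at least $c\sqrt\lambda$, which also suffices. Now integrate over $\phi$.
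\end{proof}

Finally we need to pass from densities back to matrices.

\begin{lemma}\label{lem.inverse}
Let $M\ge1$ be an integer. For every selfadjoint trace class operator $\Delta$ and every state $\tau$,
\begin{align}
\|\Pi_M\Delta\Pi_M\|_2^2&\le C\sqrt M\,\|p_\Delta\|_{L^2}^2,\label{eq.inverse2}\\
\|\tau-\rho\|_1&\le CM\,h(P_\tau,P)+C\,P(|X|>\sqrt M/4)^{1/2}.\label{eq.inverse1}
\end{align}
\end{lemma}

\begin{proof}
Let $\widetilde W_\Delta(\xi)=\Tr(\Delta e^{-i\xi_1\mathbf Q-i\xi_2\mathbf P})$. The map $\Delta\mapsto(2\pi)^{-1/2}\widetilde W_\Delta$ is an isometry from the Hilbert--Schmidt norm to $L^2(\R^2)$. Moreover $\widetilde W_\Delta(t\cos\phi,t\sin\phi)=\int e^{-itx}p_\Delta(x,\phi)\,dx$.

Put $A=\Pi_M\Delta\Pi_M$. The function $|\xi|^2\widetilde W_A$ is the transform of $[\mathbf Q,[\mathbf Q,A]]+[\mathbf P,[\mathbf P,A]]$. This operator has Hilbert--Schmidt norm at most $CM\|A\|_2$, because $\mathbf Q$ and $\mathbf P$ map $\cH_k$ into $\cH_{k+1}$ with norm at most $\sqrt{2k+2}$. We apply the Cauchy--Schwarz inequality with the weight $1+|\xi|^2/M$ to $\|A\|_2^2=\Tr A\Delta$. In polar coordinates the result is
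\[
\|A\|_2^2\le C\int_0^\pi\!\!\int_\R\frac{|t|}{(1+t^2/M)^2}\Big|\int e^{-itx}p_\Delta(x,\phi)\,dx\Big|^2dt\,d\phi .
\]
The fraction is at most $\sqrt M$, which gives (\ref{eq.inverse2}).

The integral of the fraction over $t$ is $M$. For $\Delta=\tau-\rho$ we therefore also have
$\|A\|_2^2\le CM\int\|p_\Delta(\cdot,\phi)\|_{L^1}^2d\phi\le CMh^2(P_\tau,P)$. Next,
\[
\|\tau-\rho\|_1\le\sqrt{M+1}\,\|A\|_2+2\sqrt{t_\tau(M)}+2\sqrt{t_\rho(M)}.
\]
Bounding the two tails by (\ref{eq.tails}) and (\ref{eq.sets}) gives (\ref{eq.inverse1}).
\end{proof}

\section{Sieve maximum likelihood estimation}

Let $\hat\rho_n$ be any measurable maximizer of $\sum_{i\le n}\log p_\tau(Z_i)$ over $\tau\in\cQ_N$. We denote its density and distribution by $\hat p_n$ and $\hat P_n$. When several sample sizes appear in one argument, the cut-off $N$ is the same for all of them. The values $\hat p_n(Z_i)$, $i\le n$, are positive. By strict concavity they do not depend on the choice of maximizer. Differentiating along segments gives the well-known likelihood inequality (cf.\ \cite{Hradil})
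\begin{equation}\label{eq.likelihood}
P_n\frac{p_\sigma}{\hat p_n}\le1\quad\text{for all }\sigma\in\cQ_N,\qquad\text{equivalently}\qquad P_n\frac{vv^*}{\hat p_n}\le\mathbf 1 .
\end{equation}
Throughout we put
\[
\kappa=\frac{\sqrt N}n,\qquad\omega=\Omega(\kappa),\qquad u(z)=\frac{v(z)}{\sqrt{p(z)+\kappa}} .
\]
Note that
\begin{equation}\label{eq.omega}
\frac\omega2\le P\frac\kappa{p+\kappa}\le\omega .
\end{equation}
Besides $\omega$, the bounds involve an estimation error which does not depend on $N$.

\begin{definition}
For integers $l\ge0$ let $\beta_l=\min\{P(E^c):\mu(E)\le2^l\}$. For $y>0$ let
\[
V(y)=\min_{j\ge0}\Big\{\frac{16^j\log n}n+\frac1{\sqrt n}\sum_{l\ge j:\ \beta_l>y}2^l\sqrt{\beta_l}\Big\}.
\]
\end{definition}

The sum is finite because $\beta_l$ decreases to $0$. The function $V$ is nonincreasing and at least $(\log n)/n$.

We use two results from the theory of empirical processes. Let $\varepsilon_i$ be independent random signs. The contraction principle, in the form of \cite{MZ}, states that
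\begin{equation}\label{eq.contraction}
\E\sup_t\Big\{b(t)+\sum_i\varepsilon_i\varphi_i(x_i(t))\Big\}\le\E\sup_t\Big\{b(t)+\sum_i\varepsilon_ix_i(t)\Big\}
\end{equation}
for real functions $b,x_i$ and $1$-Lipschitz functions $\varphi_i$. Next, let $Y=\sup_F(P_n-P)F$ over a class, separable in the supremum norm, of functions with $|F|\le1$ and $PF^2\le\eta^2$. Talagrand's inequality, in the form of \cite{Bousquet}, implies that with probability at least $1-e^{-y}$,
\begin{equation}\label{eq.talagrand}
Y\le2\E Y+C\big(\eta\sqrt{y/n}+y/n\big).
\end{equation}

The following lemma is the reason why the number of matrix elements plays no role.

\begin{lemma}\label{lem.gauss}
Let $\varphi(t,z)$ be bounded, measurable and $1$-Lipschitz in $t$. Fix matrices $S_0,B_1,\dots,B_m$ on $\cH_N$ and numbers $a_l\ge0$. Let $S$ range over the matrices $S_0+\sum_{l=1}^mB_lS_l$ with $\|S_l\|_2\le a_l$. Then
\[
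\E\sup_S\,(P_n-P)\varphi(\|S^*u\|,\cdot)\le2\sqrt\pi\sum_{l=1}^ma_l\Big(\frac{P\|B_l^*u\|^2}n\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $u_i=u(Z_i)$. By symmetrization and (\ref{eq.contraction}), the left side is at most $\frac2n\E\sup_S\sum_i\varepsilon_i\|S^*u_i\|$. Let $g$ be a standard complex Gaussian vector in $\cH_N$. Then
\[
\|S^*u_i\|=\sqrt\pi\,\E_g|\re\langle u_i,Sg\rangle|,\qquad\|S_l\|_2^2=\E_g\|S_lg\|^2 .
\]
Hence, for any $\gamma_l>0$ and all $S$,
\[
\sum_i\varepsilon_i\|S^*u_i\|-\sum_l\gamma_la_l^2\le
\E_g\sup_{\xi_1,\dots,\xi_m\in\cH_N}\Big\{\sqrt\pi\sum_i\varepsilon_i\Big|\re\Big\langle u_i,S_0g+\sum_lB_l\xi_l\Big\rangle\Big|-\sum_l\gamma_l\|\xi_l\|^2\Big\}.
\]
The right side does not depend on $S$. For fixed $g$ and fixed data, (\ref{eq.contraction}) removes the absolute values together with the term $S_0g$. The remaining supremum equals $\sum_l\frac\pi{4\gamma_l}\|\sum_i\varepsilon_iB_l^*u_i\|^2$. Its expectation is $\sum_l\frac{\pi n}{4\gamma_l}P\|B_l^*u\|^2$. Optimizing over each $\gamma_l$ finishes the proof.
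\end{proof}

\begin{proposition}\label{prop.process}
Suppose $\delta^2\ge V(\delta^2)$, and let $\mathcal B=\{\tau\in\cQ_N:h(P_\tau,P)\le\delta\}$. Let
\[
F_\tau(z)=\varphi\Big(\sqrt{\frac{p_\tau(z)}{p(z)+\kappa}},\,z\Big),
\]
where $|\varphi|\le1$, $\varphi$ is $4$-Lipschitz in its first argument, and $PF_\tau^2\le10\delta^2$ for $\tau\in\mathcal B$. Let $1\le M\le N$, $a\ge0$ and $y>0$. With probability at least $1-e^{-y}$, every $\tau\in\mathcal B$ with $t_\tau(M)\le a^2$ satisfies
\begin{equation}\label{eq.process}
(P_n-P)F_\tau\le C\Big\{\delta\sqrt{V(\delta^2)}+\Big(a+\delta\Big(\frac MN\Big)^{1/4}\Big)\sqrt\omega+\delta\sqrt{\frac yn}+\frac yn\Big\}.
\end{equation}
The choice $M=N$, $a=0$ covers the whole of $\mathcal B$.
\end{proposition}

\begin{proof}
Let $E_l$ attain the minimum $\beta_l$. Let $Q_l$ be the projection onto the span of all eigenvectors of $A_{E_0},\dots,A_{E_l}$ with eigenvalue greater than $1/2$. These projections increase with $l$, and $Q_l$ has rank at most $C4^l$ by Lemma \ref{lem.dimension}. On $\cH_N$ we have $\mathbf 1-Q_l\le2(\mathbf 1-A_{E_l})$. So for $\tau=SS^*\in\mathcal B$, (\ref{eq.sets}) gives
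\begin{equation}\label{eq.flag}
\|(\mathbf 1-Q_l)S\|_2^2\le2P_\tau(E_l^c)\le4(\beta_l+\delta^2).
\end{equation}

Let $j$ attain the minimum in $V=V(\delta^2)$, and let $J\ge j$ be the first index with $\beta_J\le\delta^2$. Put $D_l=Q_{l+1}-Q_l$ for $j\le l<J$, and $D_J=\mathbf 1-Q_J$. Then
\begin{equation}\label{eq.split}
S=\Pi_MQ_jS+\sum_{l=j}^J(\Pi_MD_l)(D_lS)+(\mathbf 1-\Pi_M)S .
\end{equation}

We discretize the first term. Let $d$ be the rank of $Q_j$. After multiplying $S$ on the right by a unitary, we may assume $Q_jS=Q_jSQ_j$. This matrix lies in the unit ball of a real space of dimension $2d^2$, which has an $n^{-2}$-net with at most $(3n^2)^{2d^2}\le e^{CnV}$ points. Divide the states into cells according to the nearest net point. Replace $Q_jS$ by that point in the first term of (\ref{eq.split}). Since $\|u\|^2\le2n$, this changes $F_\tau=\varphi(\|S^*u\|,\cdot)$ uniformly by at most $C/n\le CV$. The modified functions are bounded by $1$ and have second moments at most $C\delta^2$.

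Within one cell we apply Lemma \ref{lem.gauss} to (\ref{eq.split}). For $l<J$,
\[
\|D_lS\|_2^2\le8\beta_l,\qquad P\|D_l\Pi_Mu\|^2\le\int\|D_l\Pi_Mv\|^2d\mu\le\|D_l\|_2^2\le C4^l .
\]
For the last two terms we use (\ref{eq.flag}), Lemma \ref{lem.hermite} and (\ref{eq.omega}):
\begin{align*}
\|D_JS\|_2^2&\le8\delta^2,&P\|D_J\Pi_Mu\|^2&\le\sqrt{2M}\,\omega/\kappa=n\omega\sqrt{2M/N},\\
\|(\mathbf 1-\Pi_M)S\|_2^2&\le a^2,&P\|u\|^2&\le\sqrt2\,n\omega .
\end{align*}
The expected supremum over the cell is therefore at most $C\{V+(a+\delta(M/N)^{1/4})\sqrt\omega\}$. Apply (\ref{eq.talagrand}) in each cell with $y+CnV$ in place of $y$, and take a union bound. Since $V\le\delta\sqrt V$, this gives (\ref{eq.process}).
\end{proof}

For the lower bound we need to know how the estimator reacts to one more observation. The next inequality holds for arbitrary data.

\begin{lemma}\label{lem.addone}
$(n+1)\,\hat p_{n+1}(Z_{n+1})\ge n\,\hat p_n(Z_{n+1})+\frac16K_N(X_{n+1})$.
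\end{lemma}

\begin{proof}
Write $v_i=v(Z_i)$, $v=v(Z_{n+1})$, $k=\|v\|^2$, $a=n\hat p_n(Z_{n+1})$ and $b=(n+1)\hat p_{n+1}(Z_{n+1})$. Inequality (\ref{eq.likelihood}) for $n+1$ observations gives $vv^*/b\le\mathbf 1$, so $b\ge k$. This settles the case $a\le k/2$. Assume now that $y=k/a<2$.

Among all positive matrices on $\cH_N$, the function
\[
\Lambda(\tau)=\sum_{i\le n}\log p_\tau(Z_i)-\Tr\tau
\]
is maximized by $n\hat\rho_n$, and $\Lambda(\tau)+\log p_\tau(Z_{n+1})$ is maximized by $(n+1)\hat\rho_{n+1}$. Write $n\hat\rho_n=SS^*$, $f_i=S^*v_i$ and $f=S^*v$, so that $\|f\|^2=a$. By (\ref{eq.likelihood}), $R=\sum_{i\le n}v_iv_i^*/\|f_i\|^2\le\mathbf 1$. Since $\Tr S^*(\mathbf 1-R)S=0$, we have $RS=S$.

Consider $S'=(\mathbf 1+vv^*/(4a))S$. Then
\[
S'^*v=(1+y/4)f,\qquad\Tr S'S'^*=\Tr SS^*+\frac12+\frac y{16}.
\]
Projecting $S'^*v_i$ onto $f_i$ shows that $\|S'^*v_i\|\ge(1+\alpha_i)\|f_i\|$, where
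\[
\alpha_i=\frac{\re\big(\langle v,v_i\rangle\langle f_i,f\rangle\big)}{4a\|f_i\|^2}.
\]
These numbers satisfy
\[
\sum_i\alpha_i=\frac{\re\langle v,RSf\rangle}{4a}=\frac14,\qquad\sum_i\alpha_i^2\le\frac{\langle v,Rv\rangle}{16a}\le\frac y{16}.
\]
In particular $|\alpha_i|\le1/2$, so $\log(1+\alpha_i)\ge\alpha_i-\alpha_i^2$. It follows that $\Lambda(S'S'^*)\ge\max\Lambda-3y/16$. Comparing $(n+1)\hat\rho_{n+1}$ with $S'S'^*$ now gives
\[
\log b\ge\log a+2\log\Big(1+\frac y4\Big)-\frac{3y}{16}\ge\log a+\frac{3y}{16}.
\]
Hence $b\ge a+3k/16$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th.main}
There are absolute constants $\theta\in(0,1/8]$, $C_1\ge1$ and $c_1,c_2>0$ with the following property. Let $\rho$ be any state, let $n\ge2$ and $N\ge1$, and put
\[
\omega=\int\min\Big(p_\rho,\frac{\sqrt N}n\Big)d\mu,\qquad T=P_\rho\big(|X|>\theta\sqrt N/4\big).
\]
\begin{itemize}
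\item[(i)] If $\delta^2\ge C_1(\omega+T+V(\delta^2))$, then
\[
\PP\big(h(\hat P_n,P_\rho)\ge\delta\big)\le e^{-c_1n\delta^2}\le n^{-2},\qquad\E h^2(\hat P_n,P_\rho)\le C\delta^2 .
\]
\item[(ii)] If $T+V(\omega)\le\theta^2\omega$, then
\[
\PP\big(h^2(\hat P_n,P_\rho)\ge\theta^2\omega\big)\ge c_2,\qquad\E h^2(\hat P_n,P_\rho)\asymp\omega .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The number $\theta\le1/8$ will be fixed at the very end. Until then no constant depends on it.

\smallskip
(i) By (\ref{eq.bias}) and (\ref{eq.tails}) there is $\sigma\in\cQ_N$ with $b^2:=h^2(P_\sigma,P)\le4T$. Put $r=p_\sigma$ and $E=\{p\ge\kappa,\ r\ge p/4\}$. Then $P(E^c)\le\omega+4b^2$. For $\tau\in\cQ_N$ define, with $0/0=0$,
\[
G_\tau=\frac{p_\tau-r}{p_\tau+r},\qquad F_\tau=G_\tau1_E+1_{E^c},\qquad D=\int\frac{(p_\tau-r)^2}{p_\tau+r}\,d\mu .
\]
We have $h^2(P_\tau,P_\sigma)\le D\le2h^2(P_\tau,P_\sigma)$, $\int rG_\tau\,d\mu=-D/2$ and $\int rG_\tau^2\,d\mu\le D$. Writing $p-r=(\sqrt p-\sqrt r)^2+2\sqrt r(\sqrt p-\sqrt r)$ gives $\int(p-r)G_\tau\,d\mu\le b^2+2b\sqrt D$. Thus
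\begin{equation}\label{eq.moments}
PF_\tau\le-D/4+5b^2+2P(E^c),\qquad PF_\tau^2\le2D+2b^2+P(E^c).
\end{equation}
The function $(t^2-1)/(t^2+1)$ has Lipschitz constant less than $1.3$, and $p+\kappa\le8r$ on $E$. So $F_\tau$ satisfies the hypotheses of Proposition \ref{prop.process} if $C_1$ is large.

Suppose $h(\hat P_n,P)\ge\delta$. Then the segment from $\sigma$ to $\hat\rho_n$ contains a state $\tau\ne\sigma$ with $h(P_\tau,P)=\delta$. By convexity and (\ref{eq.likelihood}), $P_n(r/p_\tau)\le1$. Since $(1-t)/(1+t)\ge(1-t)/2$ for $t\ge0$, we get $P_nF_\tau\ge P_nG_\tau\ge0$. On the other hand, for large $C_1$ we have $D\ge\delta^2/4$, and (\ref{eq.moments}) gives $PF_\tau\le-\delta^2/32$. Hence $(P_n-P)F_\tau\ge\delta^2/32$.

Take $M=N$, $a=0$ and $y=c_1n\delta^2$ in (\ref{eq.process}). Its right side is at most $C(C_1^{-1/2}+\sqrt{c_1}+c_1)\delta^2$, which is less than $\delta^2/32$ for small $c_1$ and large $C_1$. This proves the exponential bound. We may also take $c_1C_1\ge2$. The other two assertions then follow from $n\delta^2\ge C_1\log n$ and $h^2\le2$.

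\smallskip
(ii) Put $\delta^2=2C_1\omega$. By (i), $\E h^2\le C\omega$, and $\hat\rho_n$ lies in the ball $\mathcal B$ of Proposition \ref{prop.process} with probability at least $1-n^{-2}$. The hypothesis also gives $1/n\le2\theta^2\omega$. For a nonnegative function $q$ define
\[
F[q]=\frac{q-p}{q+p+2\kappa},\qquad\text{so that}\qquad\frac{\partial F}{\partial q}=\frac{2(p+\kappa)}{(q+p+2\kappa)^2}.
\]
Thus $F$ is increasing and concave in $q$. It equals $(t^2-1)/(t^2+1)$ for $t=\sqrt{(q+\kappa)/(p+\kappa)}$, and $PF[p_\tau]^2\le2h^2(P_\tau,P)$. So Proposition \ref{prop.process} applies both to $F[p_\tau]$ and to $F[p_\tau]^2$.

Let $q=\hat p_n$ and $q^+=\frac{n+1}n\hat p_{n+1}$. We first show that
\begin{equation}\label{eq.gap}
\E(P_n-P)F[q]\ge c\omega-C\theta\omega .
\end{equation}

\emph{The gain at a new observation.} By Lemmas \ref{lem.addone} and \ref{lem.hermite},
\[
q^+(Z_{n+1})\ge q(Z_{n+1})+\frac\kappa{96}\,1\{|X_{n+1}|\le\sqrt N/4\}.
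\]
If $\hat\rho_n\in\mathcal B$, then $P\{q>C_2p\}\le\delta^2/(\sqrt{C_2}-1)^2\le\omega/8$ for a large absolute constant $C_2$. Also $P(|X|>\sqrt N/4)\le T\le\omega/8$. Outside these two sets,
\[
F[q+\kappa/96]-F[q]\ge\frac{c\kappa}{p+\kappa}.
\]
By (\ref{eq.omega}), the integral of $\kappa/(p+\kappa)$ with respect to $P$ outside the two sets is at least $\omega/4$. Now $Z_{n+1}$ is independent of $q$, and the variables $F[q^+](Z_i)$, $i\le n+1$, are exchangeable. Therefore
\begin{equation}\label{eq.gain}
\E P_nF[q^+]=\E F[q^+](Z_{n+1})\ge\E PF[q]+c\omega .
\end{equation}

\emph{The change at the old observations.} Put $w_i=q^+(Z_i)/q(Z_i)$ for $i\le n$. Inequality (\ref{eq.likelihood}) for the two sample sizes gives $\sum w_i\le n+1$ and $\sum1/w_i\le n$. Adding these gives $\sum(w_i-1)^2/w_i\le1$. Hence $w_i\le3$ and $\sum(w_i-1)^2\le3$. Moreover
\[
2q\frac{\partial F}{\partial q}=1-\zeta,\qquad\zeta=F[q]^2+\frac{4\kappa(p+\kappa)}{(q+p+2\kappa)^2}\in[0,1].
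\]
By concavity and the Cauchy--Schwarz inequality,
\[
P_n(F[q^+]-F[q])\le\frac1{2n}\sum_{i\le n}(w_i-1)(1-\zeta(Z_i))\le\frac1{2n}+\Big(\frac{P_n\zeta}n\Big)^{1/2}.
\]
Proposition \ref{prop.process}, applied to $F[p_\tau]^2$ and integrated over $y$, gives $\E P_nF[q]^2\le C\omega$. The second term of $\zeta$ is at most $4\kappa/(p+\kappa)$, so $\E P_n\zeta\le C\omega$. Consequently $\E P_n(F[q^+]-F[q])\le C\theta\omega$. Together with (\ref{eq.gain}) this proves (\ref{eq.gap}).

\emph{The gap forces mass at high photon numbers.} By (\ref{eq.omega.upper}), $\omega\le N/(2n)+T$, so $\omega\le N/n$ and $\theta^2N\ge1/2$. Put $M=\lceil\theta^2N\rceil\le3\theta^2N$. Let $Y$ be the positive part of the supremum of $(P_n-P)F[p_\tau]$ over $\mathcal B$. Let $Y_0$ be the same quantity for the states in $\mathcal B$ with $t_\tau(M)\le\theta\omega$. Integrating (\ref{eq.process}) over $y$ gives
\[
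\E Y^2\le C\omega^2,\qquad\E Y_0\le C\sqrt\theta\,\omega .
\]
Let $\mathcal A$ be the event $t_{\hat\rho_n}(M)>\theta\omega$. Then
\[
\E(P_n-P)F[q]\le\E Y_0+\E(Y1_{\mathcal A})+2n^{-2}\le C\omega\big(\sqrt\theta+\sqrt{\PP(\mathcal A)}\big).
\]
Comparing with (\ref{eq.gap}), we can fix $\theta$ so small that $\PP(\mathcal A)\ge c_2$.

On $\mathcal A$, (\ref{eq.tails}) gives $\hat P_n(|X|>\sqrt M/4)\ge\theta\omega/2$. The true probability of the same set is at most $T\le\theta^2\omega$. By (\ref{eq.sets}),
\[
h(\hat P_n,P)\ge(\sqrt{\theta/2}-\theta)\sqrt\omega\ge\theta\sqrt\omega .\qedhere
\]
\end{proof}

\section{Rates of convergence}

We write $h=h(\hat P_n,P_\rho)$, keep the notation $\omega,T$, and begin with individual states.

\begin{corollary}\label{cor.states}
\begin{itemize}
\item[(a)] For every state and all $n,N$, the bound
\[
h^2\le C\Big\{T+\Omega\Big(\frac{\sqrt{N+n}}n\Big)\Big\}
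\]
holds in expectation, and also with probability at least $1-n^{-2}$.
\item[(b)] For every state, if $n\ge C$ and $N\ge Cn$, then $\E h^2+T\asymp\omega+T$. If the mean photon number is finite, then $\E h^2\asymp\omega$ for $n\ge n_0(\rho)$ and $N\ge Cn$, again with absolute constants.
\item[(c)] Suppose $t_\rho(y)\le Le^{-by}$ for all $y>0$, where $L,b>0$. Then, with constants depending only on $L$ and $b$,
\[
\E h^2\asymp\frac1n\sqrt{N\log\frac{en^2}N}\qquad\text{for}\quad C\log^5n\le N\le n^2 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $\lambda>0$ and $R=\Omega(\lambda)/\lambda$. The set $\{p\ge\lambda\}$ has measure at most $R$, and its complement has probability at most $\Omega(\lambda)$. So $\beta_l>\Omega(\lambda)$ implies $2^l<R$. Taking either $j=0$ or the least $j\ge0$ with $2^j\ge R$, we get
\begin{equation}\label{eq.V}
V(\Omega(\lambda))\le\min\Big\{\frac{\log n}n+\frac{2R}{\sqrt n},\ \frac{16(1+R)^4\log n}n\Big\}.
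\end{equation}

(a) Take $\lambda=\sqrt{N+n}/n\ge\max(\kappa,n^{-1/2})$. By (\ref{eq.V}) and Lemma \ref{lem.uncertainty}, $V(\Omega(\lambda))\le C\Omega(\lambda)$. Apply Theorem \ref{th.main}(i).

(b) The upper bound follows from (a) and the concavity of $\Omega$. By (\ref{eq.V}), $V(\omega)\le(\log n)/n+2\omega\sqrt{n/N}$. Since $\omega\ge cn^{-1/2}$, this is at most $\theta^2\omega/2$ when $C$ is large. So either $T>\theta^2\omega/2$ or Theorem \ref{th.main}(ii) applies, and the lower bound holds in both cases. If the mean photon number is finite, then $T=O(1/N)=O(1/n)$ by (\ref{eq.tails}), and the second case occurs for large $n$.

(c) By (\ref{eq.tails}), $P(|X|>x)\le Ce^{-cx^2}$. Hence (\ref{eq.omega.upper}) and Lemma \ref{lem.uncertainty} give $\omega\asymp\kappa\sqrt{\log(e/\kappa)}$. The second bound in (\ref{eq.V}) then gives $V(\omega)\le C\omega(\log n)^{5/2}/\sqrt N$. Also $T\le Ce^{-cN}$, while $\omega\ge c/n$. So Theorem \ref{th.main}(ii) applies in the stated range.
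\end{proof}

The bound in (a) tends to zero for every state whenever $N\to\infty$ and $\sqrt N/n\to0$. By the Borel--Cantelli lemma and (\ref{eq.inverse1}), it therefore contains the almost sure consistency results of \cite{GG} for this estimator, in both distances.

We turn to the classes
\[
\mathcal S(s,L)=\{\rho:\ t_\rho(y)\le Ly^{-s}\text{ for all }y\ge1\},\qquad s,L>0 .
\]
Such a class contains every state with $\Tr\rho\mathbf N^s\le L$. Put
\[
\gamma=\min\Big(\frac s{s+1},\frac{s+1}{s+3}\Big),\qquad
\ell_n=\begin{cases}1&\text{if }s<1,\\ \log n&\text{if }s\ge1.\end{cases}
\]
In the next two statements and their proofs, constants may depend on $s$ and $L$. We first bound the risk of an arbitrary estimator. The argument uses a packing by random projections, as is done in finite dimensional tomography \cite{Haah}.

\begin{proposition}\label{prop.minimax}
Every estimator $\tilde P_n$ based on $Z_1,\dots,Z_n$ satisfies
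\[
\sup_{\rho\in\mathcal S(s,L)}\E h^2(\tilde P_n,P_\rho)\ge cn^{-\gamma}.
\]
\end{proposition}

\begin{proof}
The minimax risk is nonincreasing in $n$, so we may assume $n$ large. For $\sigma\in\cQ_{m-1}$ and $0<\epsilon_0\le\min(1,L)$, the state
\begin{equation}\label{eq.mixture}
\rho_\sigma=(1-\epsilon)\psi_0\psi_0^*+\epsilon\sigma,\qquad\epsilon=\epsilon_0m^{-s},
\end{equation}
belongs to $\mathcal S(s,L)$. Let $\bar\sigma=\Pi_{m-1}/m$. Its density $\bar p$ is at most $m^{-1/2}$ by Lemma \ref{lem.hermite}.

Let $1\le r\le m/4$ and $\sigma=U\Pi_{r-1}U^*/r$, where $U$ is a Haar distributed unitary on $\cH_{m-1}$. At each point, $p_\sigma/\bar p$ is $m/r$ times a $\mathrm{Beta}(r,m-r)$ variable. It has mean $1$, variance at most $1/r$ and fourth central moment at most $C/r^2$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq.good}
\int\frac{(p_\sigma-\bar p)^2}{\bar p}\,d\mu\le\frac Cr,\qquad\|p_\sigma-\bar p\|_{L^4}\le Cr^{-1/2}m^{-3/8}.
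\end{equation}

A function of $U$ which is $1$-Lipschitz for $\|\cdot\|_2$ exceeds its mean by $t$ with probability at most $e^{-cmt^2}$ \cite{Meckes}. For a fixed projection $\Pi'$ of rank $r$, apply this to $\|\Pi'U\Pi_{r-1}\|_2$, whose mean is at most $r/\sqrt m\le\sqrt r/2$. With $t=\sqrt r/4$ we find that
\[
\|\sigma-\Pi'/r\|_2^2=\frac2{r^2}\big(r-\|\Pi'U\Pi_{r-1}\|_2^2\big)\ge\frac1{2r}
\]
except with probability $e^{-cmr}$. So a maximal family of such states $\sigma$, satisfying (\ref{eq.good}) and having pairwise squared distances at least $1/(2r)$, has at least $\frac12e^{cmr}$ members.

Let $\Delta=\sigma-\sigma'$ be the difference of two members. By (\ref{eq.inverse2}), $\|p_\Delta\|_{L^2}^2\ge c/(r\sqrt m)$. H\"older's inequality and (\ref{eq.good}) give
\[
\|p_\Delta\|_{L^1}\ge\frac{\|p_\Delta\|_{L^2}^3}{\|p_\Delta\|_{L^4}^2}\ge\frac c{\sqrt r},\qquad
\int_{|x|\le m^{1/4}}|p_\Delta|\,d\mu\le\frac{Cm^{-3/16}}{\sqrt r}.
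\]
For large $m$, the set $\{|x|>m^{1/4}\}$ has probability at most $2\epsilon$ under each state $\rho_\sigma$. By the Cauchy--Schwarz inequality,
\[
\frac{c\epsilon}{\sqrt r}\le\int_{|x|>m^{1/4}}|p_{\rho_\sigma}-p_{\rho_{\sigma'}}|\,d\mu\le\sqrt{8\epsilon}\;h(P_{\rho_\sigma},P_{\rho_{\sigma'}}).
\]
The squared Hellinger distances within the family are thus at least $c\epsilon/r$.

By (\ref{eq.good}), the Kullback--Leibler divergence of $P_{\rho_\sigma}$ with respect to $P_{\rho_{\bar\sigma}}$ is at most $C\epsilon/r$. Fano's inequality therefore gives a risk of at least $c\epsilon/r$, provided $n\epsilon\le c'mr^2$ for a small absolute constant $c'$. If $\epsilon_0$ is small, this condition holds in each of the cases
\[
m=\lceil n^{1/(s+1)}\rceil,\ r=1\qquad\text{and}\qquad m=\lceil n^{1/(s+3)}\rceil,\ r=\lfloor m/4\rfloor .
\]
They give the lower bounds $cn^{-s/(s+1)}$ and $cn^{-(s+1)/(s+3)}$ respectively.
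\end{proof}

\begin{theorem}\label{th.classes}
Let $1\le N\le n^2$ and $w=(N/n^2)^{s/(2s+1)}$. The sieve maximum likelihood estimator satisfies
\[
c\big(N^{-s}+n^{-\gamma}+w/\ell_n\big)\le\sup_{\rho\in\mathcal S(s,L)}\E h^2\le C\big(N^{-s}+\ell_nn^{-\gamma}+w\big).
\]
In particular the minimax exponent is $\gamma$. The estimator with $N\asymp n^\alpha$, $0<\alpha<2$, attains it if and only if
\[
\alpha=\frac1{s+1}\quad(s\le1),\qquad\qquad\frac{s+1}{s(s+3)}\le\alpha\le\frac{3s-1}{s(s+3)}\quad(s>1).
\]
\end{theorem}

\begin{proof}
By (\ref{eq.tails}), $P(|X|>R)\le CR^{-2s}$ on the class. Hence $T\le CN^{-s}$ and $\beta_l\le C4^{-sl}$. Taking $R=\kappa^{-1/(2s+1)}$ in (\ref{eq.omega.upper}) gives $\omega\le Cw$.

We claim that $V(y)\le C\ell_nn^{-\gamma}$ for $y\ge n^{-\gamma}$. The terms of the sum defining $V(y)$ are at most $C2^{(1-s)l}$, and they occur only for $2^l\le Cn^{\gamma/(2s)}$. For $s\le1$ take $j=0$. The sum is then at most $Cn^{(1-s)/(2s+2)}$ if $s<1$, and at most $C\log n$ if $s=1$. For $s>1$ take $2^j\asymp n^{1/(2s+6)}$, so that the sum is at most $C2^{(1-s)j}$. The claim follows in each case, and Theorem \ref{th.main}(i) gives the upper bound.

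For the lower bound, the term $n^{-\gamma}$ comes from Proposition \ref{prop.minimax}.

To get the term $N^{-s}$, let $R^2=AN$ with an integer $A\ge6$. In (\ref{eq.mixture}) take $m=16AN+2$ and $\sigma=\psi_{m-1}\psi_{m-1}^*$. By (\ref{eq.tails}), $P(|X|>R)\ge\epsilon/2$. Every state in $\cQ_N$ gives this set probability at most $Ce^{-AN/6}$, which is at most $\epsilon/8$ if $A$ is a large constant. By (\ref{eq.sets}), $h^2\ge\epsilon/8\ge cN^{-s}$.

Finally take $\sigma=\bar\sigma$ and $m=\lceil\kappa^{-2/(2s+1)}\rceil$ in (\ref{eq.mixture}). Then $\epsilon\bar p\le m^{-s-1/2}\le\kappa$, so $\omega\ge\epsilon\ge cw$. If $w\ge C'(N^{-s}+\ell_nn^{-\gamma})$ for a large constant $C'$, Theorem \ref{th.main}(ii) applies and gives $\E h^2\ge cw$. Otherwise $w/\ell_n$ is at most a constant times the sum of the two terms already obtained.

The last assertion follows by solving $s\alpha\ge\gamma$ and $(2-\alpha)s/(2s+1)\ge\gamma$.
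\end{proof}

For $s<1$ the optimal sieve has about $n^{2/(s+1)}$ parameters, more than there are observations. It lies outside the range of cut-offs treated in \cite{GG}.

Our last result concerns the density matrix itself.

\begin{corollary}\label{cor.trace}
In the situation of Corollary \ref{cor.states}(c),
\[
\E\|\hat\rho_n-\rho\|_1^2\le C\,\frac{\sqrt N}n(\log n)^{5/2}.
\]
Conversely, for every state $\rho$ there are $c_\rho,C_\rho>0$ such that
\[
\frac1n\sum_{m=n}^{2n-1}\E\|\hat\rho_m-\rho\|_1^2\ge c_\rho\,\frac{\sqrt N}n(\log n)^{-2}\qquad\text{for}\quad C_\rho\le N\le n^2 .
\]
\end{corollary}

\begin{proof}
The first bound follows from Corollary \ref{cor.states}(c) and (\ref{eq.inverse1}) with $M=\lceil C\log n\rceil$.

In the rest of the proof constants may depend on $\rho$. Choose $R$ such that $E=\{|x|\le R,\ p\le R\}$ has probability at least $1/2$, and let $N\ge16R^2$. Put
\[
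F_\tau=1_E\min(p_\tau,4R+1),\qquad a_m=\E P_mF_{\hat\rho_m}.
\]
For $n\le m<2n$ and $Z_{m+1}\in E$, Lemmas \ref{lem.addone} and \ref{lem.hermite} give
\[
\hat p_{m+1}(Z_{m+1})\ge\frac m{m+1}\Big(\hat p_m(Z_{m+1})+\frac\kappa{192}\Big).
\]
Also $P(E\cap\{\hat p_m>4R\})\le R\,\mu\{\hat p_m>4R\}\le1/4$. By exchangeability,
\[
a_{m+1}=\E F_{\hat\rho_{m+1}}(Z_{m+1})\ge\E PF_{\hat\rho_m}+c\kappa-C/n .
\]
The $a_m$ are bounded. Summing over $m$ therefore gives, for $N\ge C_\rho$,
\begin{equation}\label{eq.average}
\frac1n\sum_{m=n}^{2n-1}\E(P_m-P)F_{\hat\rho_m}\ge c\kappa .
\end{equation}

Let $\Xi=m^{-1}\sum_{i\le m}\varepsilon_i1_E(Z_i)v(Z_i)v(Z_i)^*$. The variable $\Tr\rho\,\Xi$ has mean zero. For every $\eta>0$, symmetrization and (\ref{eq.contraction}) give
\[
\E\sup_{\tau\in\cQ_N}\big\{(P_m-P)F_\tau-\eta\|\tau-\rho\|_1^2\big\}
\le\E\sup_{\tau\in\cQ_N}\big\{2\Tr(\tau-\rho)\Xi-\eta\|\tau-\rho\|_1^2\big\}\le\frac{\E\|\Xi\|^2}\eta .
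\]
The summands of $\Xi$ are independent and centred. They have norm at most $C\kappa$, and the sum of their expected squares is at most $C\kappa\mathbf 1$. The matrix Bernstein inequality \cite{Tropp} then gives
\[
\PP(\|\Xi\|\ge t)\le2(N+1)\exp\Big(-\frac{ct^2}{\kappa(1+t)}\Big),
\]
so $\E\|\Xi\|^2\le C\kappa\log^2n$. Take $\eta$ to be a large multiple of $\log^2n$ and compare with (\ref{eq.average}).
\end{proof}

\medskip
\noindent{\bf Concluding remarks.} Several gaps remain. In Theorem \ref{th.classes} the bounds for $s\ge1$ differ by a logarithmic factor when the cut-off is in or near the optimal range. For an individual state, Theorem \ref{th.main} gives the exact order only when $\omega$ dominates $T$ and $V(\omega)$. In particular, cut-offs below $\log^5n$ are not covered by Corollary \ref{cor.states}(c).

The lower bound in trace norm is proved only on average over the sample sizes between $n$ and $2n$. We also do not know whether maximum likelihood is minimax in trace norm over $\mathcal S(s,L)$. An answer would need something finer than the passage through (\ref{eq.inverse1}).

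Finally, the optimal cut-offs depend on $s$. It would be useful to have a rule which selects one of them from the data. The results above suggest that such a rule should charge for a cut-off through (\ref{eq.intro}) and the term $V$, instead of counting matrix elements.

\end{document}
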